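\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\He{{\mathbb H}}
\def\W{{\mathcal W}^1}
\def\M{{\mathcal M}}
\def\A{{\mathcal A}}
\def\Sm{{\mathcal S}}
\def\div{\mathop{\rm div}\nolimits}
\def\Lip{\mathop{\rm Lip}\nolimits}
\def\eps{\varepsilon}
\def\xn{{\bf X}_0(\Omega)}
\def\xs{{\bf X}_0^\sharp(\Omega)}

\title[Embeddings into the Monge-Kantorovich space]{Bi-Lipschitz embeddings into the Monge-Kantorovich space of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\xs$ be the completion, for the Kantorovich norm, of the balanced measures on a convex body $\Omega\subset\R^N$, that is, the Lipschitz-free space of $\Omega$. For $N=1$ this is $L^1$, which by a theorem of Cheeger and Kleiner contains no bi-Lipschitz copy of the Heisenberg group. We prove that for $N\ge4$ it does contain one. More generally, every Carnot group of rank $n$, and every compact subset of a sub-Riemannian manifold defined by $n$ smooth vector fields, embeds into $\xs$ when $N\ge n+2\lceil\log_2n\rceil$. For the Heisenberg group of rank $n$ the condition $N\ge n$ is necessary. We also construct a compact doubling space which embeds for no value of $N$, and hence into no Wasserstein space $(\mathcal P_1(\R^N),W_1)$.
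\end{abstract}
\maketitle

\section{Introduction}

Mass transportation turns measures and first order distributions into metric spaces, and a basic way to understand these spaces is to ask which geometries they contain. Throughout the paper $\Omega\subset\R^N$ is compact and convex with nonempty interior. Following Bouchitt\'e, Buttazzo and De Pascale \cite{BBD}, we write $\xn$ for the Banach space of distributions $f$ of order at most one, supported in $\Omega$, for which the Kantorovich norm
$$\W(f)=\sup\{\langle f,u\rangle\ :\ u\in C^1(\R^N),\ |\nabla u|\le1\ \mbox{on }\Omega\}$$
is finite. The closure in $\xn$ of the measures with zero total mass is denoted by $\xs$. It consists of the divergences of the fields in $L^1(\Omega;\R^N)$ (see \cite{BCJ}), and it is also known as the Lipschitz-free space $\mathcal F(\Omega)$. It is isomorphic to $\mathcal F(\R^N)$ by \cite{Ka}.

By an \emph{embedding} we always mean a bi-Lipschitz one. We ask which doubling metric spaces embed into $\xs$ or $\xn$. The standard test case is the following.

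\begin{example}
The Heisenberg group $\He^1$ is $\R^3$ with the fields $X_1=\partial_1-\frac{t_2}2\partial_3$ and $X_2=\partial_2+\frac{t_1}2\partial_3$. The distance between two points is the least value of $\int|v|$ among the curves $\dot c=v_1X_1+v_2X_2$ joining them. The group $\He^k$ is defined in the same way by $2k$ fields on $\R^{2k+1}$. These spaces are doubling and geodesic. They are the simplest nonabelian Carnot groups, and the number $2k$ of generating fields is called the rank.
\end{example}

Here is the earlier work closest to our question.

\medskip

$\bullet$ By Assouad's theorem \cite{As}, a doubling space embeds into a Euclidean space once its distance is raised to a power smaller than one. The power cannot be dropped. Pansu's differentiation theorem \cite{Pa} and its vector valued versions \cite{CK0,LN} show that $\He^1$ embeds into no Banach space with the Radon-Nikod\'ym property.

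\medskip

$\bullet$ The space $\xs$ does not have that property, and for $N=1$ it is $L^1$. Cheeger and Kleiner \cite{CK1} proved that $\He^1$ does not embed into $L^1$ either. This was extended to all nonabelian Carnot groups by Eriksson-Bique, Gartland, Le Donne, Naples and Nicolussi Golo \cite{EGLNN}.

\medskip

$\bullet$ For $N\ge2$ the space $\xs$ does not embed into $L^1$ (see \cite{NaSc}). It nevertheless resembles $L^1$ in many respects: it is complemented in its bidual \cite{CKK} and has the Dunford-Pettis property \cite{Ma}. To our knowledge, no nonabelian Carnot group was known to embed into it, and no doubling space was known not to.

\medskip

We prove three results.

\medskip

$\bullet$ \emph{The Heisenberg group $\He^1$ embeds into $\xs$ for $N\ge4$.} Thus the theorem of Cheeger and Kleiner fails for the Kantorovich norm in four variables. More generally, if
\begin{equation}\label{dim}
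N\ge n+2\lceil\log_2n\rceil,
\end{equation}
then every Carnot group of rank $n$ embeds into $\xs$. So does every compact subset of a connected manifold endowed with the control distance of $n$ smooth bracket generating fields (Theorems \ref{main} and \ref{carnot}).

\medskip

$\bullet$ \emph{The leading term in \eqref{dim} is optimal:} $\He^k$ does not embed even into $\xn$ if $N<2k$. For every Carnot group we determine the least admissible $N$ up to an additive logarithmic term (Theorem \ref{sharp}).

\medskip

$\bullet$ \emph{There is a compact doubling space which does not embed into $\xn$ for any $N$.} In particular it embeds into none of the Wasserstein spaces $(\mathcal P_1(\R^N),W_1)$ (Theorem \ref{doubling}).

\medskip

Our embeddings take values in distributions. We do not decide whether $\He^1$ embeds into the probability measures on some $\R^N$, nor whether it embeds into $\xs$ when $N=2$ or $N=3$.

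The construction starts from a feature of the tangential calculus of \cite{BCJ,BBD}. On a concentrated measure, the normal part of the gradient of a potential can be prescribed at will (compare \cite[Lemma 4.1]{BBD}). We alternate such concentrations with oscillations, while the normal direction performs a random walk. This couples transports in different directions at an arbitrarily small cost (Proposition \ref{lever}). The coupling lets one and the same transport density serve every scale of the metric space, so that the Lipschitz constants of the different scales do not add up.

Several ingredients are borrowed. Sums of bump functions over all scales go back to \cite{As}. Iterated laminations are a standard source of counterexamples to $L^1$ estimates \cite{CFM}. The reuse of mass from one scale to the next is in the spirit of the embeddings of Laakso type spaces into $L^1$ in \cite{CK2}. The recursive amplification of a stretch factor in our last theorem follows the scheme of \cite{La,LP}.

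Section 2 collects the tools. Section 3 contains the embeddings. In Section 4 we prove a differentiation inequality for Lipschitz maps into $\xn$ and derive the two negative results from it.

\section{Preliminary results of Mass Transportation and Sub-Riemannian Geometry}

\subsection{The Kantorovich norm of a divergence}

The space $\xn$ is the dual of the separable space $C^1(\Omega)/\R$. By \cite[Remark 3.10]{BBD}, or directly by the Hahn-Banach theorem,
\begin{equation}\label{flow}
\W(f)=\min\{\|\nu\|\ :\ \nu\in\M(\Omega;\R^N),\ -\div\nu=f\}.
\end{equation}
For $\sigma\in L^1(\Omega;\R^N)$, extended by zero, we use the seminorm
$$[\sigma]:=\W(-\div\sigma)\le\|\sigma\|_{L^1}.$$
By mollification, every Lipschitz function $u$ defines a linear form on $\xs$, of norm at most $\Lip(u)$, through $\langle-\div\sigma,u\rangle=\int\sigma\cdot\nabla u$.

\begin{lemma}\label{sum}
Let $D\subset\R^N$ be a closed ball. The $\ell^1$-sum of countably many copies of ${\bf X}_0^\sharp(D)$ is isometric to a subspace of $\xs$.
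\end{lemma}

\begin{proof}
Choose balls $D_m=\overline B(y_m,R_m)$ whose doubles are disjoint and lie in $\Omega$. By scaling, ${\bf X}_0^\sharp(D_m)$ is isometric to ${\bf X}_0^\sharp(D)$. Let $u_m$ be $1$-Lipschitz with $u_m(y_m)=0$. Truncating $u_m$ between $\pm(2R_m-|y-y_m|)^+$ does not change it on $D_m$, and the truncated functions have a $1$-Lipschitz sum. Hence $\W(\sum f_m)=\sum\W(f_m)$ for $f_m\in{\bf X}_0^\sharp(D_m)$.
\end{proof}

\begin{remark}
We do not use the identity $\W(f)=\W(f_T)+\W(f_N)$ for the tangential and normal parts stated in \cite[Theorem 4.2]{BBD}. It fails in general. If $-f$ is the divergence of $e_1+e_2$ times the length measure on a unit segment parallel to $e_1$, both parts have norm $1$, while $\W(f)\le\sqrt2$.
\end{remark}

\subsection{Control distances}

Let $\Sm$ be a connected smooth manifold without boundary. Let $X_1,\dots,X_n$ be smooth vector fields which, together with their iterated brackets, span every tangent space. For $v\in\R^n$ put $X_v=\sum v_iX_i$. The control distance $d(t,t')$ is the infimum of $\int|v(s)|\,ds$ over the curves $\dot c=X_{v(s)}(c)$ from $t$ to $t'$. We write $X\varphi=(X_i\varphi)_i$ and $X^2\varphi=(X_iX_j\varphi)_{i,j}$, both measured in the Euclidean norm.

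We need the scaled bump functions of Nagel and Stein \cite{NS} and the local doubling property of Nagel, Stein and Wainger \cite{NSW}, in the following form.

\begin{lemma}[\cite{NS,NSW}]\label{bumps}
Let $K\subset\Sm$ be compact. There are $r_0>0$, $\Lambda\ge1$ and an integer $m$ such that for $0<r\le r_0$:
\begin{enumerate}
\item for each $x\in K$ there is $\varphi\in C_c^\infty(B(x,\Lambda r))$ with $0\le\varphi\le1$, $\varphi=1$ on $B(x,r)$, $|X\varphi|\le\Lambda/r$ and $|X^2\varphi|\le\Lambda/r^2$;
\item when $x$ ranges over an $r$-separated subset of $K$, no point belongs to more than $m$ of the balls $B(x,\Lambda r)$.
\end{enumerate}
\end{lemma}

In a Carnot group the lemma is elementary: translate and dilate one bump function, and compare volumes.

\subsection{Carnot groups}

A Carnot group $G$ is a simply connected nilpotent Lie group whose Lie algebra has a grading $V_1\oplus\dots\oplus V_s$ generated by $V_1$. Its rank is $n=\dim V_1$. We identify $V_1$ with $\R^n$ and use the control distance of the corresponding left invariant fields. We write $0$ for the identity, $|t|=d(0,t)$, and $\Delta_r$ for the dilations. The Haar measure $dt$ is bi-invariant.

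Every $z\in G$ is a product $\exp v_1\cdots\exp v_p$ with $v_i\in V_1$ and $\sum|v_i|\le C|z|$ (see \cite[Lemma 1.40]{FS}). For a linear map $\Theta:V_1\to\R^N$ we set
\begin{equation}\label{pseudo}
|z|_\Theta=\inf\Big\{\sum_i|\Theta v_i|\ :\ z=\exp v_1\cdots\exp v_p,\ v_i\in V_1\Big\}.
\end{equation}
A closed subgroup is called \emph{homogeneous} if it is invariant under dilations. The quotient by a homogeneous normal subgroup is again a Carnot group, possibly trivial.

\begin{lemma}\label{normal}
The set $H=\{z:|z|_\Theta=0\}$ is a homogeneous normal subgroup, and $G/H$ has rank at most $N$.
\end{lemma}

\begin{proof}
The function $|\cdot|_\Theta$ is symmetric, subadditive, homogeneous of degree one and bounded by a multiple of $|\cdot|$. It is therefore continuous, $H$ is a homogeneous subgroup, and $|hgh'|_\Theta=|g|_\Theta$ for $h,h'\in H$. Write $H=\exp\mathfrak h$ with $\mathfrak h$ graded, and choose a graded complement $\mathfrak m$ of $\mathfrak h$. Solving the Baker-Campbell-Hausdorff formula layer by layer, we see that each coset $gH$ contains exactly one point $\exp\pi(g)$ with $\pi(g)\in\mathfrak m$, and that $\pi$ is polynomial.

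On $\exp\mathfrak m$ the function $|\cdot|_\Theta$ is continuous, homogeneous and positive away from $0$, so its sublevel sets there are bounded. For $Y\in\mathfrak h$ and $g\in G$, the polynomial $s\mapsto\pi(\exp(sY)g)$ is thus bounded, hence constant. This means that $g^{-1}\exp(Y)g\in H$. Finally $\ker\Theta\subset\mathfrak h$, which gives the bound on the rank.
\end{proof}

\section{The Embedding Problem}

\subsection{Patterns}

Our densities and potentials are obtained by finitely many laminations. We record them as follows.

\begin{definition}
Let $A\subset\Omega$ be a nonempty open subset of $\R^N$. A pattern $(\rho,u)$ in $A$ consists of:
\begin{enumerate}
\item finitely many disjoint nonempty open subsets of $A$, called cells;
\item a density $\rho$ with $\int\rho=|A|$, which is a positive constant on each cell and vanishes elsewhere;
\item a Lipschitz function $u$ with compact support in $A$, whose gradient is constant on each cell.
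\end{enumerate}
\end{definition}

The cells need not fill $A$. Given a pattern $(\rho',u')$ in a cell $A'$, we may \emph{refine} $(\rho,u)$ by it. This means replacing $A'$ by the new cells, $\rho$ by $\rho\rho'$ on $A'$, and $u$ by $u+u'$. Refinement preserves the mass of $A'$. Successive refinements therefore define a filtration for the probability $\rho\,dy/|A|$, in which the conditional law given $A'$ is that of $\rho'\,dy/|A'|$.

\begin{lemma}\label{lam}
Let $A\subset\Omega$ be open and nonempty, $\eta\in\R^N\setminus\{0\}$ and $\eps>0$.
\begin{enumerate}
\item[(a)] (Oscillation.) There is a pattern with two cells $A_\pm$ of equal mass such that $\nabla u=\pm\eta$ on $A_\pm$ and $\Lip(u)\le2|\eta|$. Moreover, setting $M=\pm1$ on $A_\pm$,
$$\|\rho-1_A\|_{L^1}\le\eps,\qquad[\rho Mw]\le\eps|w|\quad\mbox{for }w\perp\eta.$$
\item[(b)] (Concentration.) There is a pattern with one cell, on which $\nabla u=\eta$, such that $\Lip(u)\le2|\eta|$ and $[(\rho-1_A)w]\le\eps|w|$ for $w\perp\eta$.
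\end{enumerate}
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(A)$ with $0\le\chi\le1$ and $\chi=1$ on an open set $A'$ for which $|A\setminus A'|$ is small. Let $h(s)$ be the distance from $s$ to $\mathbb Z$, and $s_\lambda(y)=h'(\lambda\eta\cdot y)$. Put
$$u=\lambda^{-1}\chi\,h(\lambda\eta\cdot y),\qquad A_\pm=A'\cap\{s_\lambda=\pm1\},\qquad\rho=\frac{|A|}{2|A_\pm|}\ \mbox{ on }A_\pm.$$
As $\lambda\to\infty$ we have $s_\lambda\rightharpoonup0$ and $|A_\pm|\to|A'|/2$. For large $\lambda$, therefore, $\Lip(u)\le2|\eta|$, and the $L^1$ norms of $\rho-1_A$ and $\rho M-\chi s_\lambda$ are at most $2|A\setminus A'|+o(1)$. If $w\perp\eta$, then
$$\int\chi s_\lambda\,w\cdot\nabla\varphi=-\int s_\lambda\,\varphi\,w\cdot\nabla\chi.$$
By the Ascoli theorem this tends to zero uniformly for $|w|\le1$ and for $1$-Lipschitz $\varphi$ vanishing at a fixed point. This proves (a). For (b), apply (a) with $\eps/2$, keep the cell $A_+$ and replace $\rho$ by $\rho(1+M)$.
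\end{proof}

\subsection{Coupling several directions}

We need a vector valued version of the oscillation lemma. In the model case $\eta_j=e_j$ of the next statement, the fields $\rho M_je_i$ with $i\ne j$ are almost divergence free, while the fields $\rho M_ie_i$ all have almost the same, nontrivial, divergence. At the same time $\rho$ transports in each direction $e_i$ just as the Lebesgue measure does.

For an affine map $b$ we write $\|b\|=|b(0)|+\sum_j|\partial_jb|$.

\begin{prop}\label{lever}
For every integer $l\ge0$ there is a constant $C_l$ with the following property. Let $n=2^l$, let $T\subset\R^N$ be a subspace of codimension at least $2l$, and let $\eta_1,\dots,\eta_n\in T$ with $\eta_1\ne0$. For every nonempty open $A\subset\Omega$ and every $\eps>0$, there are a pattern $(\rho,u)$ in $A$ and an $\R^n$-valued function $M$, constant on each cell, such that:
\begin{enumerate}
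\item[(i)] $|M|\le1$, $\int\rho M=0$ and $\int\rho M_1^2=100^{-l}|A|$;
\item[(ii)] $\nabla u=\sum_jM_j\eta_j$ on the cells, and $\Lip(u)\le C_l\max_j|\eta_j|$;
\item[(iii)] for every affine map $b:\R^n\to T$ with $\sum_j\eta_j\cdot\partial_jb=0$,
$$[\rho\,b(M)-1_A\,b(0)]\le\eps\|b\|.$$
\end{enumerate}
\end{prop}

\begin{proof}
The case $l=0$ is Lemma \ref{lam}(a), with $C_0=2$. Assume the statement for $l$, and put $n=2^l$. Let $T$ have codimension at least $2l+2$. Denote the $2n$ given vectors by $\eta_1,\dots,\eta_n,\eta_1',\dots,\eta_n'$, and rescale so that the longest has length one. The function to be constructed will be written $(M,M')$.

Choose orthonormal vectors $a,c\in T^\perp$. The induction hypothesis applies to $T'=T\oplus\R a\oplus\R c$. Fix a large integer $J$ and set $\kappa=(24J)^{-1/2}<1/4$.

\smallskip
\emph{Step 1: the construction.} Each cell will carry a state $\Xi=(M,M',\xi)\in\R^n\times\R^n\times\R$. To a state we associate the vectors
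$$q=\sum_jM_j\eta_j+\sum_jM_j'\eta_j'+\xi a,\qquad{\bf n}=c+(M_1-M_1')a.$$
We begin with the single cell $A$, with $\rho=1_A$, $u=0$ and $\Xi=0$. A \emph{round} consists of two moves, and $\nabla u=q$ will hold on the cells after each move.

In the first move, refine a cell by the pattern which the induction hypothesis provides for $T'$ and the vectors
\begin{equation}\label{zeta}
\zeta_1=\kappa\eta_1+{\bf n}\ne0,\qquad\zeta_j=\kappa\eta_j\quad(2\le j\le n).
\end{equation}
Call $Z$ the resulting $\R^n$-valued function, and replace $M$ by $M+\kappa Z$. The new value of $\bf n$ is ${\bf n}^+={\bf n}+\kappa Z_1a$. Next refine every new cell on which $Z_1\ne0$ by Lemma \ref{lam}(b), with the vector $-Z_1{\bf n}^+$. The two refinements together increase $\nabla u$ by
$$\kappa\sum_jZ_j\eta_j+Z_1({\bf n}-{\bf n}^+)=\kappa\sum_jZ_j\eta_j-\kappa Z_1^2a.$$
Accordingly we replace $\xi$ by $\xi-\kappa Z_1^2$.

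The second move is made on each cell produced by the first. It is identical, except that $\eta_j'$ replaces $\eta_j$ in \eqref{zeta}, and that the resulting function $Z'$ changes $M'$ into $M'+\kappa Z'$. This time ${\bf n}^+={\bf n}-\kappa Z_1'a$, so $\xi$ is replaced by $\xi+\kappa(Z_1')^2$.

We perform $J$ rounds. A cell on which $|\Xi|>1/2$ at the end of a round is left untouched in the later rounds. A round changes $\Xi$ by at most $\sqrt3\,\kappa$, so $|\Xi|\le1$ and $|{\bf n}|\le2$ at all times. After the last round, we refine each cell on which $\xi\ne0$ by Lemma \ref{lam}(b), with the vector $-\xi a$. There are finitely many refinements in all, and their tolerances are chosen in Step 3.

\smallskip
\emph{Step 2: properties (i) and (ii).} On the final cells, $\nabla u$ has the required form. At every intermediate stage, $|\nabla u|\le\sqrt{2n+1}+2$ on the current cells. Each refinement adds, inside one current cell, a function with Lipschitz constant at most $\max(3C_l,4)=3C_l$. Hence (ii) holds with $C_{l+1}=3C_l+\sqrt{2n+1}+2$.

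On a cell which takes part in a round, the increment of $\Xi$ is
$$\kappa\,\big(Z,\ Z',\ (Z_1')^2-Z_1^2\big).$$
Its conditional mean is zero, by (i) at level $l$. The states at the ends of the rounds therefore form a martingale, whose final value satisfies $\mathbb E\,\Xi=0$ and $\mathbb E|\Xi|^2\le3\kappa^2J=1/8$. By Chebyshev's inequality, all $J$ rounds are performed with probability at least $1/2$. Each round performed adds $100^{-l}\kappa^2$ to the conditional variance of $M_1$, so
$$\mathbb E M_1^2\ge100^{-l}\kappa^2J/2=100^{-l}/48.$$
At the very end we multiply $M$, $M'$ and $u$ by the factor $\theta\in(0,1)$ which makes $\mathbb EM_1^2=100^{-l-1}$. This gives (i) and preserves (ii). It also preserves (iii), as one sees by replacing $b$ with $b(\theta\,\cdot)$. It remains to prove (iii) before this normalization.

\smallskip
\emph{Step 3: property (iii).} Let $b:\R^{2n}\to T$ be as in (iii), and put
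$$\beta=\sum_j\eta_j\cdot\frac{\partial b}{\partial M_j}=-\sum_j\eta_j'\cdot\frac{\partial b}{\partial M_j'},\qquad|\beta|\le\|b\|.$$
We add to $b$ a small flux in the two extra directions:
$$\tilde b(M,M')=b(M,M')+\kappa\beta\big(a-(M_1-M_1')c\big).$$
We claim that each refinement made during the rounds changes the field $\rho\,\tilde b(M,M')$ by an arbitrarily small amount in the seminorm $[\,\cdot\,]$.

For the concentrations, this follows from Lemma \ref{lam}(b), because $\tilde b\cdot{\bf n}=0$ in every state. For the first refinement of the first move, consider the affine map $B(s)=\tilde b(M+\kappa s,M')$, with values in $T'$. We have
$$\partial_1B=\kappa\frac{\partial b}{\partial M_1}-\kappa^2\beta c,\qquad\partial_jB=\kappa\frac{\partial b}{\partial M_j}\quad(j\ge2).$$
Since $\bf n$ and $c$ are orthogonal to $T$ and ${\bf n}\cdot c=1$,
$$\sum_j\zeta_j\cdot\partial_jB=\kappa^2\beta-\kappa^2\beta=0.$$
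Thus (iii) at level $l$ applies to $B$. In the second move we take $B(s)=\tilde b(M,M'+\kappa s)$, and the same sum equals $-\kappa^2\beta+\kappa^2\beta=0$.

In all cases, the change is bounded by $\|b\|$ times the tolerance of the refinement, times a factor which does not depend on $b$ and is known before the refinement is made. We can therefore choose the tolerances successively so that the $i$-th refinement costs at most $2^{-i}\kappa\|b\|$. After the last round,
$$[\rho\,\tilde b(M,M')-1_A\tilde b(0)]\le\kappa\|b\|.$$
Since $|\tilde b-b|\le2\kappa\|b\|$ in every state, replacing $\tilde b$ by $b$ costs at most $4\kappa|A|\,\|b\|$. The final concentrations are in the direction $a$, which is orthogonal to the values of $b$, so their total cost can be made at most $\kappa\|b\|$. We obtain
$$[\rho\,b(M,M')-1_Ab(0)]\le(2+4|A|)\,\kappa\|b\|,$$
and this is (iii) when $J$ is large.
\end{proof}

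\subsection{Embedding of sub-Riemannian manifolds}

We now apply Proposition \ref{lever} once for each bump function at each scale.

\begin{theorem}\label{main}
Let $d$ be the control distance of $n$ smooth bracket generating vector fields on a connected manifold $\Sm$, and let $K\subset\Sm$ be compact. If $N\ge n+2\lceil\log_2n\rceil$, then $(K,d)$ admits a bi-Lipschitz embedding into $\xs$.
\end{theorem}

\begin{proof}
Put $l=\lceil\log_2n\rceil$ and $T=\R^n\times\{0\}\subset\R^N$. We use Proposition \ref{lever} with $\eta_j=e_j$ for $j\le n$ and $\eta_j=0$ for $n<j\le2^l$, and we retain only the first $n$ components of $M$.

Take $r_0,\Lambda,m$ from Lemma \ref{bumps}. For each $k\ge0$ choose a maximal $2^{-k}r_0$-separated subset of $K$. List all the resulting pairs (center, radius) as $(x_p,s_p)$, $p\ge1$, in order of increasing $k$. Let $B_p=B(x_p,\Lambda s_p)$, and let $\psi_p$ be the corresponding bump function multiplied by $s_p/\Lambda$. Then
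\begin{equation}\label{psi}
\psi_p\in C_c^\infty(B_p),\qquad|\psi_p|\le s_p,\qquad|X\psi_p|\le1,\qquad|X^2\psi_p|\le1/s_p.
\end{equation}
Moreover there is $c_0>0$ such that
\begin{equation}\label{separate}
\sup_p|\psi_p(t)-\psi_p(t')|\ge c_0\,d(t,t')\qquad\mbox{for }t,t'\in K.
\end{equation}
Indeed, for $t\neq t'$ let $s$ be the largest of the radii with $(\Lambda+1)s\le d(t,t')$. Some $\psi_p$ with $s_p=s$ equals $s/\Lambda$ at $t$ and vanishes at $t'$. Since $K$ is bounded, $s$ is comparable to $d(t,t')$.

The embedding will have the form $\Phi=\sum_p\psi_pf_p$ with $f_p\in\xs$. Fix $\tau\in(0,1/4)$ so small that
\begin{equation}\label{tau}
(1-2\tau)^{-m}\Big(\frac1{4\Lambda}+2m\tau\Big)\le\frac1{2\Lambda}.
\end{equation}

\smallskip
\emph{Step 1: the transport densities.} We construct finite families $\A_p$ of disjoint open subsets of $\Omega$, and smooth bounded positive functions $g_A$ on $\Sm$ for $A\in\A_p$, such that
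\begin{equation}\label{mass}
\mu_p(t):=\sum_{A\in\A_p}g_A(t)1_A\quad\mbox{satisfies}\quad\int\mu_p(t)\,dy=1\quad\mbox{for all }t\in\Sm.
\end{equation}
The family $\A_0$ consists of the interior of $\Omega$, with $g=1/|\Omega|$.

Suppose that $\A_{p-1}$ is given. In each $A\in\A_{p-1}$ take $\rho_A,u_A,M_A$ from Proposition \ref{lever}, with a tolerance to be fixed in Step 2. Let $\A_p$ be the family of all their cells. Put $\alpha_A=\tau g_A(x_p)$, and for a cell $A'\subset A$ set
\begin{equation}\label{update}
g_{A'}(t)=\rho_A\big(g_A(t)+\alpha_A\,M_A\cdot X\psi_p(t)\big),
\end{equation}
where $\rho_A$ and $M_A$ take their values on $A'$. The identity \eqref{mass} persists because $\int\rho_A=|A|$ and $\int\rho_AM_A=0$.

We must check positivity. We prove it together with the bound
\begin{equation}\label{harnack}
\omega_p(t):=\max_{A\in\A_p}|X\log g_A(t)|\le\frac1{2\Lambda s_p}\qquad(t\in\Sm).
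\end{equation}
Note that $\omega_0=0$, and assume both properties at all steps before $p$. Then $\omega_{p-1}\le1/(2\Lambda s_p)$, so $\alpha_A\le2\tau g_A$ on $B_p$. By \eqref{psi}, the parenthesis in \eqref{update} is at least $(1-2\tau)g_A>0$, and
$$s_p\omega_p\le\frac{s_p\omega_{p-1}+2\tau}{1-2\tau}\ \mbox{ on }B_p,\qquad\omega_p=\omega_{p-1}\ \mbox{ outside }B_p.$$
Just before the first step with radius $s_p$ we had $s_p\omega\le1/(4\Lambda)$, since either $\omega=0$ or the previous radius was $2s_p$. A given point is affected by at most $m$ steps with radius $s_p$. Hence \eqref{tau} gives \eqref{harnack}. This argument does not depend on the tolerances.

Now define
$$\sigma_p=\sum_{A\in\A_{p-1}}\alpha_A\rho_AM_{A,1}\,e_1,\qquad f_p=-\div\sigma_p,\qquad U_p=\sum_{A\in\A_{p-1}}u_A.$$
By \eqref{mass} at the point $x_p$ we have $\sum_A\alpha_A|A|=\tau$, so $\W(f_p)\le\tau$. Also $\Lip(U_p)\le C_l$. Since $\sum_p|\psi_p(t)|\le2mr_0$, the series $\Phi(t)=\sum_p\psi_p(t)f_p$ converges in $\xs$.

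\smallskip
\emph{Step 2: the upper bound.} Fix $t\in\Sm$ and $v\in\R^n$, and regard $v$ also as a vector of $T$. For $A\in\A_{p-1}$ consider the affine map
$$b_A(s)=\big(g_A(t)+\alpha_A\,s\cdot X\psi_p(t)\big)v-\alpha_A\,X_v\psi_p(t)\,s_1e_1.$$
It satisfies $\sum_je_j\cdot\partial_jb_A=\alpha_AX_v\psi_p(t)-\alpha_AX_v\psi_p(t)=0$. Moreover $\|b_A\|\le C_A|v|$, with $C_A$ independent of $t$. By \eqref{update},
$$\mu_p(t)v-\mu_{p-1}(t)v-X_v\psi_p(t)\,\sigma_p=\sum_{A\in\A_{p-1}}\big(\rho_A\,b_A(M_A)-1_A\,b_A(0)\big).$$
By Proposition \ref{lever}(iii), we can choose the tolerances at step $p$ so that this field has seminorm at most $2^{-p}|v|$, for all $t$ and $v$. The sum over $p\le P$ telescopes, and \eqref{mass} gives
$$\W\Big(\sum_{p\le P}X_v\psi_p(t)f_p\Big)\le[\mu_P(t)v]+[\mu_0(t)v]+|v|\le3|v|.$$
Integrating along horizontal curves, we find that every partial sum of the series is $3$-Lipschitz for $d$. Hence so is $\Phi$.

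\smallskip
\emph{Step 3: the lower bound.} We compute $\langle f_p,U_q\rangle=\int\sigma_p\cdot\nabla U_q$.

If $p<q$, then $\sigma_p$ is constant on each $A\in\A_{q-1}$, and $\int_A\nabla u_A=0$. If $p>q$, then $\nabla U_q$ is constant on each $A\in\A_{p-1}$, and $\int_A\sigma_p=0$. In both cases the pairing vanishes. For $p=q$, parts (i) and (ii) of Proposition \ref{lever} give
$$\langle f_p,U_p\rangle=\sum_A\alpha_A\int\rho_AM_{A,1}^2=100^{-l}\tau.$$
Therefore $\langle\Phi(t),U_p\rangle=100^{-l}\tau\,\psi_p(t)$ for every $p$. By \eqref{separate},
$$\W\big(\Phi(t)-\Phi(t')\big)\ge\frac{c_0\tau}{100^lC_l}\,d(t,t')\qquad\mbox{for }t,t'\in K,$$
which completes the proof.
\end{proof}

In the presence of dilations, compactness can be removed by the usual gluing of annuli.

\begin{theorem}\label{carnot}
Every Carnot group $G$ of rank $n$ admits a bi-Lipschitz embedding into $\xs$ when $N\ge n+2\lceil\log_2n\rceil$. In particular $\He^1$ embeds into $\xs$ for $N\ge4$.
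\end{theorem}

\begin{proof}
Let $D\subset\R^N$ be a ball. By Theorem \ref{main} there is an embedding $\Phi$ of $\{|t|\le8\}$ into ${\bf X}_0^\sharp(D)$, and we may assume $\Phi(0)=0$. Take a Lipschitz function $\chi$ which equals $1$ on $[1,4]$ and vanishes outside $(1/2,8)$. The maps
$$\Phi_j(t)=2^j\chi(2^{-j}|t|)\,\Phi(\Delta_{2^{-j}}t),\qquad j\in\mathbb Z,$$
are Lipschitz on $G$ with a common constant, and at most four of them are nonzero at any point. Thus $t\mapsto(|t|,(\Phi_j(t))_j)$ is Lipschitz into the $\ell^1$-sum of $\R$ and of copies of ${\bf X}_0^\sharp(D)$.

Let $t\neq t'$ with $|t'|\le|t|$. If $|t|\ge2|t'|$, then $d(t,t')\le3(|t|-|t'|)$. Otherwise $|t|$ and $|t'|$ lie in a common interval $[2^j,2^{j+2}]$, and $\Phi_j$ gives the lower bound. We conclude by Lemma \ref{sum}.
\end{proof}

\section{A differentiation inequality and the obstructions to embedding}

\subsection{Transport densities of a Lipschitz map}

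Let $U$ be an open subset of a Carnot group $G$ and let $\Phi:U\to\xn$ be Lipschitz. By Pansu's theorem \cite{Pa}, a real Lipschitz function $F$ on $U$ has the following two properties at almost every $t$. Its derivatives $X_vF(t)$ exist and are linear in $v\in V_1$, and
\begin{equation}\label{pansu}
F(t\Delta_rz)-F(t)=o(r)\qquad\mbox{for every }z\in[G,G].
\end{equation}
Apply this to $F=\langle\Phi,u\rangle$ for $u$ in a countable dense subset of $C^1(\Omega)$. By approximation we obtain a Borel set $U'\subset U$ of full measure on which the two properties hold for all $u\in C^1$. For $t\in U'$ we get a linear map $D\Phi(t):V_1\to\xn$ with $X_v\langle\Phi,u\rangle(t)=\langle D\Phi(t)v,u\rangle$.

Let $L$ be any bound for $\W(D\Phi(t)e_i)$, $t\in U'$, $1\le i\le n$. By \eqref{flow}, the operator $-\div$ maps the ball of radius $L$ of $\M(\Omega;\R^N)$ onto that of $\xn$. For the weak* topologies this is a continuous surjection between compact metrizable spaces, so it has a Borel right inverse. We can therefore write $D\Phi(t)e_i=-\div\nu_i(t)$, with $\nu_i$ Borel in $t$ and $\|\nu_i(t)\|\le L$.

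Put $\mu_t=\sum_i|\nu_i(t)|$. There is a bounded Borel field of linear maps $\Theta(t,y):V_1\to\R^N$ with $\nu_i(t)=\Theta(t,\cdot)e_i\,\mu_t$. For $t\in U'$ and $u\in C^1$ we then have
\begin{equation}\label{rep}
X_v\langle\Phi,u\rangle(t)=\int\Theta(t,y)v\cdot\nabla u(y)\,d\mu_t(y),\qquad\int|\Theta e_i|\,d\mu_t\le L.
\end{equation}

The next inequality involves the quantity \eqref{pseudo}. Its meaning is that each portion of the transport density may be moved along its own cheapest horizontal path.

\begin{theorem}\label{collapse}
For every compact set $E\subset U$ and every $z\in[G,G]$,
$$\limsup_{r\to0}\frac1r\int_E\W\big(\Phi(t\Delta_rz)-\Phi(t)\big)\,dt\le2\int_E\int_\Omega|z|_{\Theta(t,y)}\,d\mu_t(y)\,dt.$$
\end{theorem}

\begin{proof}
Let $\gamma$ be the finite measure $d\mu_t(y)\,dt$ on $E\times\Omega$, and fix $\eps>0$. The infimum in \eqref{pseudo} may be taken over a countable set of factorizations of $z$ which does not depend on $\Theta$. By dominated convergence there are finitely many factorizations $z=\prod_i\exp v_{k,i}$ whose costs $c_k=\sum_i|\Theta v_{k,i}|$ satisfy
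$$\int\min_kc_k\,d\gamma\le\int|z|_\Theta\,d\gamma+\eps.$$
Partition $E\times\Omega$ according to the first index which attains the minimum, and approximate the pieces from inside by compact sets. We obtain a smooth nonnegative partition of unity $(\chi_k)$ on $G\times\R^N$ with
\begin{equation}\label{part}
\sum_k\int\chi_kc_k\,d\gamma\le\int|z|_\Theta\,d\gamma+2\eps.
\end{equation}

Fix $\theta>0$. The test functions defining $\W$, normalized to vanish at one point, have a finite $\theta$-net for the uniform norm on $\Omega$. Each of them is thus a sum $u_0+w$, where $u_0$ belongs to the net and
\begin{equation}\label{small}
w\in C^1,\qquad|w|\le\theta,\quad|\nabla w|\le2\quad\mbox{on }\Omega.
\end{equation}
By \eqref{pansu} and dominated convergence, the finitely many $u_0$ contribute nothing to the upper limit.

Now write $w=\sum_k\chi_k(t,\cdot)w$. We estimate the $k$-th term along the path from $t$ to $t\Delta_rz$ formed by the segments
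$$t_{k,i}(s)=t\,\Delta_r\big(\exp v_{k,1}\cdots\exp v_{k,i-1}\exp(sv_{k,i})\big),\qquad0\le s\le1.$$
Fix a small $r$. By Fubini's theorem, for almost every $t\in E$ these points lie in $U'$ for almost every $s$. Also $\chi_k(t,y)=\chi_k(t_{k,i}(s),y)+o(1)$ as $r\to0$, uniformly in $t\in E$, $y\in\Omega$ and $s$. Define the bounded functions
$$F_{k,i}(t)=\int\chi_k(t,y)\,|\Theta(t,y)v_{k,i}|\,d\mu_t(y).$$
By \eqref{rep}, for almost every $t\in E$ and all $w$ as in \eqref{small},
$$\frac1r\big|\langle\Phi(t\Delta_rz)-\Phi(t),w\rangle\big|\le2\sum_{k,i}\int_0^1F_{k,i}(t_{k,i}(s))\,ds+C\theta+o(1).$$
The term $C\theta$ accounts for $w\nabla_y\chi_k$, and $C$ does not depend on $\theta$.

The right-hand side does not involve $w$. We integrate it over $E$ and let $r\to0$, using the continuity of right translations in $L^1_{\rm loc}$. By \eqref{part}, the upper limit in the statement is at most $2\int|z|_\Theta\,d\gamma+4\eps+C\theta|E|$. Let $\theta\to0$ and then $\eps\to0$.
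\end{proof}

\subsection{The least dimension for a Carnot group}

The rank alone cannot determine the least $N$, since every abelian Carnot group embeds into $L^1$. The relevant number is the following.

\begin{definition}
The residual rank $r(G)$ of a nontrivial Carnot group $G$ is the least integer $r$ such that the homogeneous normal subgroups $H$ with ${\rm rank}(G/H)\le r$ have trivial intersection.
\end{definition}

Clearly $r(G)\le{\rm rank}(G)$, and $r(G)=1$ exactly when $G$ is abelian. Every nontrivial homogeneous normal subgroup of $\He^k$ contains the center, so $r(\He^k)=2k$.

\begin{theorem}\label{sharp}
Let $G$ be a nontrivial Carnot group and let $r=r(G)$.
\begin{enumerate}
\item If $N\ge r+2\lceil\log_2r\rceil$, then $G$ embeds into $\xs$.
\item If $N<r$, then no nonempty open subset of $G$ embeds into $\xn$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For dimensional reasons, finitely many of the subgroups in the definition, say $H_1,\dots,H_p$, already have trivial intersection. The homomorphism $G\to\prod G/H_i$ is injective and commutes with dilations, so it is bi-Lipschitz by compactness of the unit sphere. Apply Theorem \ref{carnot} to each factor, and then Lemma \ref{sum}.

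(2) There is $z\ne0$ which belongs to every homogeneous normal subgroup $H$ with ${\rm rank}(G/H)\le N$. The quotients of rank one show that $z\in[G,G]$. By Lemma \ref{normal}, $|z|_\Theta=0$ for every $\Theta:V_1\to\R^N$. The right-hand side in Theorem \ref{collapse} therefore vanishes. For an embedding $\Phi$ and $|E|>0$ the left-hand side would be positive, since $d(t,t\Delta_sz)=s|z|$ for all $s>0$.
\end{proof}

For $N=1$, part (2) gives back the non-embedding theorems of \cite{CK1,EGLNN}.

\subsection{A doubling space which never embeds}

In this subsection $\He^1$ carries the control distance $d$ defined by the norm $|v_1|+|v_2|$ in place of the Euclidean one. The two distances are equivalent, but the new unit ball of $V_1$ has flat faces.

A \emph{segment} of direction $v$ is a curve $s\mapsto t\exp(sv)$ defined on a nondegenerate compact interval. Projection to the plane shows that it is a geodesic. We call it a \emph{coordinate} segment if $v=e_1$ or $v=e_2$, and a \emph{diagonal} segment if $v=(e_1+e_2)/2$. The \emph{stretch} of a map $\Phi$ on a segment with endpoints $t,t'$ is $\W(\Phi(t)-\Phi(t'))/d(t,t')$.

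\begin{lemma}\label{growth}
There is an absolute constant $c_1>0$ with the following property. Let $U\subset\He^1$ be an open set containing a diagonal segment $I$, and let $\Phi:U\to\xn$ satisfy
$$d(t,t')\le\W(\Phi(t)-\Phi(t'))\le D\,d(t,t').$$
Let $L_0$ be the stretch on $I$, and let $L$ be the supremum of the stretches on the coordinate segments contained in $U$. Then $L\ge L_0+c_1D^{-3}$.
\end{lemma}

\begin{proof}
By weak* lower semicontinuity, $\W(D\Phi(t)e_i)\le L\le D$. We may thus use \eqref{rep} with this value of $L$.

Fix $\eps>0$. There is a compact set $E\subset U'$ of positive measure on which $\W(D\Phi(t)(e_1+e_2))\ge2(L_0-\eps)$. Otherwise, by Fubini's theorem, almost every small left translate of $I$ would have stretch at most $L_0-\eps$, and by continuity so would $I$.

Put $a=\Theta e_1$, $b=\Theta e_2$, $S=|a|+|b|$ and $R=S-|a+b|$. For $t\in E$, \eqref{rep} gives
$$\int S\,d\mu_t\le2L\le2D,\qquad\int R\,d\mu_t\le2(L-L_0+\eps).$$
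Since $|a||b|-a\cdot b=\frac12(S^2-|a+b|^2)\le SR$ and $|a||b|+a\cdot b\le S^2$, we have $|a\wedge b|^2\le S^3R$.

Let $z=\exp[X_1,X_2]$. Whenever $\det(v,v')=1$,
$$z=\exp v\,\exp v'\,\exp(-v)\,\exp(-v').$$
Take $v,v'$ along the singular directions of $\Theta$ and optimize their lengths. This gives $|z|_\Theta\le4|a\wedge b|^{1/2}\le4S^{3/4}R^{1/4}$. Theorem \ref{collapse} and H\"older's inequality now yield
$$d(0,z)\le16\,D^{3/4}(L-L_0+\eps)^{1/4}.$$
The lemma follows with $c_1=(d(0,z)/16)^4$.
\end{proof}

\begin{theorem}\label{doubling}
There is a compact doubling metric space which admits no bi-Lipschitz embedding into $\xn$, for any $N$ and any convex body $\Omega\subset\R^N$. Nor does it embed, for any $N$, into the space $(\mathcal P_1(\R^N),W_1)$ of probabilities with finite first moment.
\end{theorem}

\begin{proof}
A \emph{page} with axis $I$ and width $h$ is a copy of the set $P=\{t\in\He^1:d(t,I)<h\}$, with the restricted distance, where $I$ is a diagonal segment.

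In such a page choose coordinate segments $I_1,I_2,\dots$, disjoint from each other and from $I$, so that every coordinate segment in $P$ is a limit of some of them. This is possible because at most one central translate of a segment meets another given segment, so that any dense sequence can be perturbed into a disjoint one. Along each $I_i$ glue a new page, identifying its axis isometrically with $I_i$. Give it a width
\begin{equation}\label{width}
h_i\le\min\Big\{\frac h2,\ \frac1{100}\,d\big(I_i,\ I\cup I_1\cup\dots\cup I_{i-1}\big)\Big\}.
\end{equation}

Start from one root page and repeat this operation on every page. The pages are the vertices of a tree, whose edges are the glued axes. Let $Y$ be their union with the gluing distance: between points of different pages, take the infimum of the lengths of the chains which pass through the successive axes on the path in the tree. Every page is isometrically contained in $Y$, and $Y$ is bounded.

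We check that $Y$ is doubling. Given $s>0$, call a page \emph{thick} if it is the root or has width at least $s$. The thick pages form a subtree. By \eqref{width}, every point of $Y$ is within $2s$ of a thick page. Again by \eqref{width}, two adjacent edges of this subtree are axes at distance at least $100s$. By the definition of the distance, the same then holds for any two distinct edges of the subtree.

It follows that a set of diameter at most $44s$ meets at most two thick pages. Indeed, if it met three, two distinct edges would lie within $44s$ of one of its points. A ball of radius $20s$ is therefore contained in the $2s$-neighborhood of two sets, each isometric to a subset of $\He^1$ of diameter at most $44s$. Since $\He^1$ is doubling, the ball is covered by a bounded number of sets of diameter at most $5s$. Hence $Y$ is doubling, and its completion is compact and doubling.

Suppose that $\Phi:Y\to\xn$ is an embedding, normalized to have lower bound $1$ and Lipschitz constant $D$. Let $L_0$ be its stretch on the axis of some page. By Lemma \ref{growth} and the density of the $I_i$, the stretch on one of the $I_i$ is at least $L_0+c_1D^{-3}/2$. That segment is the axis of another page, so the argument can be repeated indefinitely. This is impossible, since no stretch exceeds $D$.

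Finally, $\mu\mapsto\mu-\delta_0$ is an isometry of $\mathcal P_1(\R^N)$ into $\mathcal F(\R^N)$. By \cite{Ka} the latter is isomorphic to $\xs$ when $\Omega$ is a ball, and this proves the last assertion.
\end{proof}

\end{document}
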